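Claude

*Autonomous unpublished manuscript*

Functional analysis

# Strong convergence to common fixed points of continuous demi-contractive operators in every reflexive Banach space

*Convergence forte vers des points fixes communs d'opérateurs semi-contractants continus dans tout espace de Banach réflexif*

**ABSTRACT**

We give an explicit algorithm that converges strongly, in every reflexive Banach space, to a point fixed by finitely many continuous demi-contractive operators and annihilated by finitely many inverse strongly accretive operators, whenever such a point exists. Neither smoothness of the norm nor demiclosedness is assumed. If the space is also strictly convex, continuous hemi-contractive and accretive operators are allowed. Both conditions on the space are necessary for methods that move in the span of the residuals. The proof rests on a weak-to-strong principle valid in all Banach spaces. The algorithm performs a finite search at each step, and no rate is claimed. In uniformly convex spaces, a second algorithm treats continuous quasi-nonexpansive operators with one evaluation of each operator per step. Finally, we exhibit a renormed Hilbert space in which fixed points of one nonexpansive operator can be approximated strongly, while no deterministic method does so, even weakly, for all pairs having a common fixed point.

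**RÉSUMÉ**

Dans tout espace de Banach réflexif, nous construisons un algorithme explicite qui converge fortement vers un point fixe commun d'une famille finie d'opérateurs semi-contractants continus, annulant aussi une famille finie d'opérateurs inversement fortement accrétifs, dès qu'un tel point existe. La réflexivité est nécessaire pour les méthodes qui se déplacent dans l'espace engendré par les résidus. Nous précisons aussi le rôle de la convexité stricte et de la convexité uniforme.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $F_i,T_i:\mathcal H\to\mathcal H$, $1\le i\le m$, be given operators. Eslamian [10] studied the problem of finding $z\in\bigcap_i \mathrm{Fix}(T_i)$ such that

$$\langle F_iz,x-z\rangle\ge0,\qquad \forall x\in \mathrm{Fix}(T_i),\quad 1\le i\le m. \tag{1}$$

Every point of the set

$$\mathcal F=\bigcap_{i=1}^m\big(\mathrm{Fix}(T_i)\cap F_i^{-1}(0)\big) \tag{2}$$

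solves (1). For $m=1$, a nonexpansive $T_1$ and an inverse strongly monotone $F_1$, Tian and Jiang [24] obtained weak convergence to a point of $\mathcal F$. By adding the anchor of Halpern [12], Eslamian obtained strong convergence for a whole system.

**Theorem 1.1.** [10] *Let $F_i$ be $\kappa_i$-inverse strongly monotone, let $T_i$ be $\lambda_i$-demi-contractive with $I-T_i$ demiclosed at $0$, and let $\mathcal F\ne\emptyset$. For $x_0,\nu\in\mathcal H$, put*

$$x_{n+1}=\gamma_n^{(0)}\nu+\sum_{i=1}^m\gamma_n^{(i)}(I-\beta_n^{(i)}F_i)\big(\alpha_n^{(i)}I+(1-\alpha_n^{(i)})T_i\big)x_n. \tag{3}$$

*Suppose that, for $i\geq1$, the parameters $\alpha_n^{(i)}$, $\beta_n^{(i)}$, $\gamma_n^{(i)}$ stay in compact subsets of $(\lambda_i,1)$, $(0,2\kappa_i)$, $(0,1)$, respectively. Suppose also that the $m+1$ weights are positive with sum one, $\gamma_n^{(0)}\to0$ and $\sum_n\gamma_n^{(0)}=\infty$. Then $x_n\to P_{\mathcal F}\nu$.*

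The passage from weak to strong convergence is well understood in Hilbert space. Besides the anchor, one has the principle of Bauschke and Combettes [2] and the shrinking projection method [23]. Both use the fact that $\{p:\|y-p\|\le\|x-p\|\}$ is a half-space. In a Banach space this set need not be convex, and the extension in [3] concerns operators defined through Bregman distances, which form a different class.

For operators defined through the norm, the classical results require smoothness:

- Reich proved weak convergence of the Mann iteration in uniformly convex spaces with a Fréchet differentiable norm [20], and strong convergence of resolvents in uniformly smooth spaces [21].
- The explicit strongly convergent schemes of Shioji and Takahashi [22] and of Chidume and Zegeye [9] use a uniformly Gâteaux differentiable norm.
- Matsushita and Takahashi [15] work in smooth, uniformly convex spaces. They project onto convex hulls of sets of approximate fixed points, which finitely many evaluations do not determine.

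This restriction does not come from the proofs alone. Example 2.5 shows that (3) can diverge in a uniformly convex plane.

We therefore study the following problem. *In which Banach spaces can a point of $\mathcal F$ be obtained as the strong limit of a sequence, each term of which uses finitely many evaluations of the operators?* Assuming throughout that a solution exists, we prove the following.

- **All Banach spaces.** Consider continuous quasi-nonexpansive operators. Suppose that, from each starting point, some scheme made of compositions and convex combinations has a weak cluster point that is a common fixed point. Then one fixed algorithm converges strongly (Theorem 3.2 and Corollary 3.3).
- **Reflexive spaces.** The algorithm converges strongly to a point of (2) for continuous demi-contractive $T_i$ and inverse strongly accretive $F_i$. If the space is also strictly convex, continuous hemi-contractive $T_i$ and continuous accretive $F_i$ suffice (Theorem 3.4).
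- **Uniformly convex spaces.** For quasi-nonexpansive $U_i$ with $I-U_i$ closed at $0$, the search in that algorithm can be replaced by one midpoint with an earlier iterate (Theorems 3.6 and 4.1).
- **Sharpness.** The conditions on the space in Theorem 3.4 are necessary for methods that move in the span of the residuals (Theorem 3.7). In a renorming of Hilbert space that is not strictly convex, no deterministic method solves all systems of two nonexpansive operators (Theorem 3.8).

We also obtain a strongly convergent algorithm under the hypotheses of Kirk's fixed point theorem [13] (Theorem 4.2). To our knowledge, no such algorithm was available even for one nonexpansive operator in a general uniformly convex space. Neumann [18] studied related computability questions and determined their exact degree in Hilbert space.

Several ingredients are classical. Compositions and averages of operators are used in string averaging [7]. Keeping the first candidate that has not been refuted is Gold's identification by enumeration [11]. The nearest-point and midpoint arguments come from ergodic theory [1,4], and the condition on invariant convex sets in Theorem 4.2 is due to Bruck [5]. Theorem 3.8 uses a resisting oracle in the sense of [17].

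## 2. Preliminaries

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. We write $B[a,r]$ for a closed ball, $d(x,S)$ for the distance from $x$ to $S$, and

$$J(x)=\{j\in X^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$

An operator $F:X\to X$ is called:

- *inverse strongly accretive* with constant $\kappa>0$ if, for all $x,y$, some $j\in J(x-y)$ satisfies $\langle Fx-Fy,j\rangle\ge\kappa\|Fx-Fy\|^2$;
- *accretive* if this holds with $\kappa=0$.

Inverse strongly accretive operators are Lipschitz continuous. An accretive operator satisfies

$$\|x-y\|\le\|x-y+t(Fx-Fy)\|,\qquad t\ge0. \tag{4}$$

An operator $T$ with $\mathrm{Fix}(T)\neq\emptyset$ is called:

- *demi-contractive* with constant $\kappa>0$ if, for all $x$ and all $p\in\mathrm{Fix}(T)$, some $j\in J(x-p)$ satisfies $\langle x-Tx,j\rangle\ge\kappa\|x-Tx\|^2$ (see [8]);
- *hemi-contractive* if this holds with $\kappa=0$;
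- *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all such $x,p$;
- *strongly quasi-nonexpansive* if, for some $\sigma>0$, $\|Tx-p\|^2\le\|x-p\|^2-\sigma\|x-Tx\|^2$ for all such $x,p$.

In Hilbert space, $\lambda$-demi-contractivity in the sense of [10] is the first property with $\kappa=(1-\lambda)/2$. For every $j\in J(x-p)$ we have

$$\langle x-Tx,j\rangle\ge\|x-p\|\big(\|x-p\|-\|Tx-p\|\big). \tag{5}$$

Thus quasi-nonexpansive operators are hemi-contractive. Their fixed point sets are closed.

We say that $I-T$ is *closed at $0$* if $x_n\to x$ and $x_n-Tx_n\to0$ imply $x=Tx$. This follows from continuity, and also from demiclosedness at $0$.

**Lemma 2.1.** (See [16].) *If $X$ is reflexive, every point has a nearest point in every nonempty closed convex set. The nearest point is unique if $X$ is strictly convex. If $X$ is not reflexive, some $f\in X^*$ does not attain its norm (James).*

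**Lemma 2.2.** [25] *Let $X$ be uniformly convex and $R>0$. There is a continuous strictly increasing function $g_R:[0,\infty)\to[0,\infty)$ with $g_R(0)=0$ such that, for $u,v\in B[0,R]$ and $a\in[0,1]$,*

$$\|au+(1-a)v\|^2\le a\|u\|^2+(1-a)\|v\|^2-a(1-a)g_R(\|u-v\|).$$

The space $X$ has the *fixed point property* if every nonexpansive self-map of a nonempty bounded closed convex subset has a fixed point.

**Lemma 2.3.** [13,6] *A reflexive space with normal structure has the fixed point property. A space at Banach–Mazur distance less than $\sqrt2$ from a Hilbert space has normal structure.*

**Lemma 2.4.** [14] *If $F:X\to X$ is continuous and accretive, then $I+F$ is surjective. Hence $(I+F)^{-1}$ is a nonexpansive operator on $X$.*

**Example 2.5.** Give $\mathbb R^2$ the uniformly convex norm $\|(a,b)\|=\sqrt{a^2+b^2}+5|b|$. Put

$$\phi(b)=\tfrac12 b\sin\log(1/|b|),\quad \phi(0)=0,\qquad U(a,b)=(a+\phi(b),0).$$

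Then $U$ is a nonexpansive retraction onto $\mathbb R\times\{0\}$. For $x=(a,b)$ and $p\in\mathrm{Fix}(U)$,

$$\|x-p\|\ge6|b|,\qquad \|x-p\|-\|Ux-p\|\ge\tfrac92|b|,\qquad \|x-Ux\|^2\le 39b^2.$$

By (5), $U$ is demi-contractive with $\kappa=2/3$. So $T=2U-I$ is demi-contractive with $\kappa=1/3$, which corresponds to $\lambda=1/3$.

In (3), take $m=2$, $T_i=T$, $F_i=0$, $\alpha_n^{(i)}=1/2$, $\gamma_n^{(0)}=1/(n+2)$, $\gamma_n^{(1)}=\gamma_n^{(2)}$ and $x_0=\nu=(0,1)$. Induction gives $x_n=(a_n,1/(n+1))$, where

$$a_n=\frac1{2(n+1)}\sum_{k=1}^n\sin\log k=\tfrac14(\sin\log n-\cos\log n)+o(1).$$

Hence $\{x_n\}$ diverges.

## 3. The algorithms and their convergence analysis

In this section we first prove a general principle and then verify its hypothesis in reflexive spaces.

Let $\mathcal F\subset C$ be any nonempty closed set. A *step* is a pair $(U,e)$, with $U:C\to C$ and $e:C\to[0,\infty)$, such that

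$$\|Ux-p\|\le\|x-p\|+e(x),\qquad\forall x\in C,\ p\in\mathcal F. \tag{6}$$

If $(U,e)$ and $(V,f)$ are steps, so are their composition and their midpoint,

$$(UV,\ f+e\circ V),\qquad \Big(\frac{U+V}2,\ \frac{e+f}2\Big).$$

Given a countable family $\mathcal S$ of steps, let $\mathcal W$ consist of all steps obtained from $\mathcal S$ and $(I,0)$ by finitely many such operations. We enumerate the formal expressions once and for all:

$$\mathcal W=\{(W_l,e_l):l\ge0\},\qquad (W_0,e_0)=(I,0).$$

For $x\in C$, put

$$G(x)=\overline{\{(W_lx,e_l(x)):l\ge0\}}\subset X\times\mathbb R,\qquad K(x)=\{z:(z,0)\in G(x)\}.$$

**Lemma 3.1.** *Let $x\in C$.*

*(i) The sets $G(x)$ and $K(x)$ are convex and weakly closed, and $x\in K(x)$. Moreover, $\|z-p\|\le\|x-p\|$ for $z\in K(x)$ and $p\in\mathcal F$.*

*(ii) Suppose that both components of every step in $\mathcal S$ are continuous. If $(v,s)\in G(x)$ and $(W,e)\in\mathcal W$, then $(Wv,s+e(v))\in G(x)$. In particular, $K(z)\subset K(x)$ for $z\in K(x)$.*

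**Proof.** The set $G(x)$ is closed and stable under midpoints. It is therefore convex and weakly closed. The rest of (i) follows from the definitions and (6).

The first assertion of (ii) holds for $(v,s)=(W_lx,e_l(x))$ by composition, and it extends to the closure by continuity. Taking $(v,s)=(z,0)$ gives $G(z)\subset G(x)$. $\square$

**Theorem 3.2.** *Let $X$ be any Banach space, and let $C,\mathcal F,\mathcal W$ be as above. Put*

$$\rho_n(x)=\max_{0\le l\le n}\big(\|W_lx-x\|-e_l(x)\big).$$

*For $\nu\in C$ and $\eta>0$, define $\{x_n\}$ by*

$$\begin{cases}u_{n,0}=\nu,\\ u_{n,k}=W_{l(n,k)}u_{n,k-1},& k=1,\dots,n,\\ x_n=u_{n,n},\end{cases} \tag{7}$$

*where $l(n,k)$ is the least $l\le n$ such that*

$$e_l(u_{n,k-1})\le\eta2^{-k}\quad\text{and}\quad \rho_n(W_lu_{n,k-1})\le\eta2^{-k}, \tag{8}$$

*and $l(n,k)=0$ if there is no such $l$. The following are equivalent:*

*(i) $\inf_l\,\big[e_l(x)+d(W_lx,\mathcal F)\big]=0$ for every $x\in C$;*

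*(ii) for every $\nu\in C$ and $\eta>0$, the sequence $\{x_n\}$ converges strongly to a point of $\mathcal F$.*

*In particular, (ii) holds if $K(x)\cap\mathcal F\ne\emptyset$ for every $x\in C$.*

**Proof.** Assume (i) and put $\rho=\sup_n\rho_n$. We first show that

$$d(x,\mathcal F)\le\rho(x)\le2d(x,\mathcal F),\qquad x\in C. \tag{9}$$

For $p\in\mathcal F$, inequality (6) gives $\|W_lx-x\|\le2\|x-p\|+e_l(x)$, which proves the upper bound. For each $l$,

$$d(x,\mathcal F)\le\|x-W_lx\|+d(W_lx,\mathcal F)\le\rho(x)+e_l(x)+d(W_lx,\mathcal F).$$

The lower bound now follows from (i).

Next define $u_0=\nu$ and $u_k=W_{l_k}u_{k-1}$, where $l_k$ is the least $l$ such that

$$e_l(u_{k-1})\le\eta2^{-k}\quad\text{and}\quad\rho(W_lu_{k-1})\le\eta2^{-k}. \tag{10}$$

Such an index exists by (i) and the upper bound in (9).

We claim that, for each $k$, $u_{n,k}=u_k$ for all large $n$. This is clear for $k=0$. Suppose it holds for $k-1$. Since $\rho_n\le\rho$, the index $l_k$ satisfies (8) for all large $n$. Each of the finitely many $l<l_k$ violates one inequality of (10). Since $\rho_n\uparrow\rho$ pointwise, it also violates (8) for all large $n$. Hence $l(n,k)=l_k$ eventually, and the claim follows.

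Fix $k$ and take $n$ large. Composing the steps selected at levels $k+1,\dots,n$, we obtain $(W,e)\in\mathcal W$ with $x_n=Wu_k$ and $e(u_k)\le\eta2^{-k}$. Therefore

$$\|x_n-u_k\|\le\rho(u_k)+e(u_k)\le\eta2^{1-k}.$$

So $\{x_n\}$ is a Cauchy sequence. By (9) and (10), its limit $z$ satisfies $d(z,\mathcal F)\le3\eta2^{-k}$ for every $k$. Thus $z\in\mathcal F$.

Conversely, every $x_n$ has the form $W_l\nu$ with $e_l(\nu)\le\eta$. If (ii) holds, the infimum in (i) at $\nu$ is at most $\eta$, for every $\eta>0$. The last assertion follows from the definition of $K(x)$. $\square$

Each $x_n$ in (7) requires finitely many evaluations of steps of $\mathcal S$, midpoints and norms. No duality mapping or projection is used.

**Corollary 3.3** (weak-to-strong principle). *Let $X$ be any Banach space. Let $U_1,\dots,U_m:C\to C$ be continuous and quasi-nonexpansive, with $\mathcal F=\bigcap_i\mathrm{Fix}(U_i)\ne\emptyset$. Suppose that, for every $x\in C$, there is a sequence with*

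$$v_0=x,\qquad v_{n+1}\in\mathrm{conv}\{v_k,\ U_iv_k:\ k\le n,\ i\le m\},$$

*that has a weak cluster point in $\mathcal F$. Then (7), with $\mathcal S=\{(U_i,0)\}$, converges strongly to a point of $\mathcal F$.*

**Proof.** By Lemma 3.1, $K(x)$ is convex, weakly closed and invariant under each $U_i$. It contains $\{v_n\}$ and its weak cluster points, so it meets $\mathcal F$. $\square$

We now return to the set (2). For $A:X\to X$ and $t\in D=\{1,\frac12,\frac14,\dots\}$, define the *forward step* $(U_t^A,e_t^A)$ by

$$U_t^Ax=x-tAx,\qquad e_t^A(x)=t\,\|A(x-tAx)-Ax\|. \tag{11}$$

**Theorem 3.4.** *Let $X$ be a reflexive Banach space. For $1\le i\le m$, let $T_i:X\to X$ be continuous and hemi-contractive, and let $F_i:X\to X$ be continuous and accretive. Suppose that the set $\mathcal F$ in (2) is nonempty and that one of the following conditions holds:*

*(i) each $T_i$ is demi-contractive and each $F_i$ is inverse strongly accretive;*

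*(ii) $X$ is strictly convex.*

*Let $\mathcal S$ consist of the pairs (11) with $t\in D$ and $A\in\{I-T_i,\ F_i:1\le i\le m\}$. Then, for every $\nu\in X$ and $\eta>0$, the sequence (7) converges strongly to a point of $\mathcal F$.*

**Proof.** The set $\mathcal F$ is closed. Fix $p\in\mathcal F$ and let $A$ be one of the $2m$ operators. There is $\kappa\ge0$, positive in case (i), such that for every $v$ some $j\in J(v-p)$ satisfies $\langle Av,j\rangle\ge\kappa\|Av\|^2$.

We first check that (11) is a step. Put $v'=v-tAv$ and choose such a functional $j$ at $v'$. Then

$$\begin{aligned}\|v'-p\|^2&=\langle v-p,j\rangle+t\langle Av'-Av,j\rangle-t\langle Av',j\rangle\\ &\le\|v'-p\|\big(\|v-p\|+e_t^A(v)\big)-t\kappa\|Av'\|^2.\end{aligned}$$

If $v'\ne p$, this gives

$$\|v'-p\|\le\|v-p\|+e_t^A(v)-\frac{t\kappa\|Av'\|^2}{\|v'-p\|}. \tag{12}$$

So (6) holds, the case $v'=p$ being trivial.

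Fix $x\in X$ and let $z$ be a point of $K(x)$ nearest to $p$. By Theorem 3.2, it suffices to show that $Az=0$ for each of the $2m$ operators.

Suppose that $a=\|Az\|>0$. Choose $r>0$ such that $\|Av-Az\|\le a/2$ on $B[z,r]$, and put

$$\tau=\frac r{3a},\qquad M=\|z-p\|+r.$$

Given $\delta>0$, set $v_0=z$ and $v_{l+1}=v_l-t_lAv_l$, where $t_l$ is the largest $t\in D$ such that

$$t\le\tau\quad\text{and}\quad\|A(v_l-tAv_l)-Av_l\|\le\delta. \tag{13}$$

It exists by continuity. Stop at the first $L$ for which $\sum_{l<L}t_l\ge\tau$.

All the partial sums that occur are less than $2\tau$, and $\|A\|\le3a/2$ on $B[z,r]$. By induction, all the points $v_l$ lie in $B[z,r]$.

The process does stop. Otherwise $\sum_l t_l\le\tau$, so $t_l\to0$ and $\{v_l\}$ converges to some $v$. Then $v_l-2t_lAv_l\to v$ as well. By continuity of $A$ at $v$, the number $2t_l$ belongs to $D$ and satisfies (13) for large $l$. This contradicts the choice of $t_l$.

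Thus $v_L=Wz$ for some $(W,e)\in\mathcal W$ with $e(z)\le2\tau\delta$. Choose $f\in X^*$, independently of $\delta$, with $\|f\|=1$ and $f(Az)=a$. On $B[z,r]$ we have $\|Av\|\ge f(Av)\ge a/2$; in particular, $p\notin B[z,r]$. Summing over the steps and using (12), we get

$$f(z-v_L)\ge\frac{\tau a}2,\qquad \|v_L-p\|\le\|z-p\|+2\tau\delta-\frac{\tau\kappa a^2}{4M}.$$

Let $\delta\to0$ along a sequence. By reflexivity, a subsequence of the endpoints $v_L$ converges weakly to some $y$. Since $G(z)$ is weakly closed, $y\in K(z)$. Lemma 3.1(ii) then gives $y\in K(x)$. Moreover,

$$y\ne z,\qquad\|y-p\|\le\|z-p\|-\frac{\tau\kappa a^2}{4M}.$$

In case (i), this contradicts the minimality of $\|z-p\|$. In case (ii), it contradicts the uniqueness of the nearest point. Hence $z\in\mathcal F$. $\square$

The algorithm does not need to know the constants of the operators. We next treat operators defined only on $C$. In the first case below they may be discontinuous.

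**Theorem 3.5.** *Let $X$ be reflexive, and let $U_1,\dots,U_m:C\to C$ be quasi-nonexpansive with $\mathcal F=\bigcap_i\mathrm{Fix}(U_i)\ne\emptyset$. Suppose that one of the following conditions holds:*

*(i) each $U_i$ is strongly quasi-nonexpansive and $I-U_i$ is closed at $0$;*

*(ii) $X$ is strictly convex and each $U_i$ is continuous.*

*Then (7), with $\mathcal S=\{(U_i,0)\}$, converges strongly to a point of $\mathcal F$.*

**Proof.** Here $K(x)$ is the closure of $O=\{W_lx:l\ge0\}$, and $U_iO\subset O$. Fix $p\in\mathcal F$, let $z\in K(x)$ be nearest to $p$, and choose $v_n\in O$ with $v_n\to z$.

In case (i), $\|U_iv_n-p\|\ge\|z-p\|$, so

$$\sigma_i\|v_n-U_iv_n\|^2\le\|v_n-p\|^2-\|z-p\|^2\to0.$$

Hence $U_iz=z$. In case (ii), $U_iz\in K(x)$ and $\|U_iz-p\|\le\|z-p\|$, so uniqueness of the nearest point gives $U_iz=z$. In both cases Theorem 3.2 applies. $\square$

In a uniformly convex space no search is needed. We keep the form of (3), but give the anchor the weight $1/2$ and choose it among the earlier iterates.

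**Theorem 3.6.** *Let $X$ be uniformly convex and $\nu\in X$. Put $x_0=\nu$ and $c_0^{(k)}=\nu$ for all $k\ge1$. At stage $n$, given any point $y_n\in X$, put*

$$\begin{cases}k_n=\min\{k\ge1:\|y_n-c_n^{(k)}\|>2^{-k}\},\\ x_{n+1}=\tfrac12c_n^{(k_n)}+\tfrac12y_n,\\ c_{n+1}^{(k)}=c_n^{(k)}\ \ (k<k_n),\qquad c_{n+1}^{(k)}=x_{n+1}\ \ (k\ge k_n).\end{cases} \tag{14}$$

*If there is no such $k$, put $k_n=\infty$ and leave the iterate and the anchors unchanged. Suppose that some $p\in X$ satisfies $\|y_n-p\|\le\|x_n-p\|$ for all $n$. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the same point.*

*Moreover, if $R>0$ and $R\geq\|\nu-p\|$, then for every $k\ge1$,*

$$\#\{n:\|x_n-y_n\|>2^{1-k}\}\le\#\{n:k_n\le k\}\le\frac{2^{k+1}R^2}{g_R(2^{-k})}. \tag{15}$$

**Proof.** For each $n$, we have $c_n^{(l)}=x_n$ for all large $l$. We claim that, for $l\ge k$,

$$\|c_n^{(l)}-p\|\le\|c_n^{(k)}-p\|\le R,\qquad\|c_n^{(l)}-c_n^{(k)}\|\le2^{-k}. \tag{16}$$

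This is clear for $n=0$. Assume it at stage $n$, with $k_n<\infty$. Then

$$\|y_n-p\|\le\|x_n-p\|\le\|c_n^{(k)}-p\|\qquad\text{for all }k. \tag{17}$$

Hence $\|x_{n+1}-p\|\le\|c_n^{(k_n)}-p\|$, which preserves the first part of (16). For $k<k_n$, both $c_n^{(k_n)}$ and $y_n$ lie in $B[c_n^{(k)},2^{-k}]$. So does their midpoint, which preserves the second part.

Now put

$$\Phi_n=\sum_{l\ge1}2^{-l}\|c_n^{(l)}-p\|^2,$$

so that $\Phi_0\le R^2$. If $k=k_n<\infty$, Lemma 2.2 and (17) give

$$\begin{aligned}\sum_{l\ge k}2^{-l}\|c_{n+1}^{(l)}-p\|^2&=2^{1-k}\|x_{n+1}-p\|^2\\ &\le2^{-k}\|c_n^{(k)}-p\|^2+2^{-k}\|y_n-p\|^2-2^{-k-1}g_R(2^{-k})\\ &\le\sum_{l\ge k}2^{-l}\|c_n^{(l)}-p\|^2-2^{-k-1}g_R(2^{-k}).\end{aligned}$$

Thus $\Phi_{n+1}\le\Phi_n-2^{-k_n-1}g_R(2^{-k_n})$. This proves the second inequality in (15).

If $k_n>k$, then $x_n$ and $y_n$ both lie in $B[c_n^{(k)},2^{-k}]$, and $c_{n+1}^{(k)}=c_n^{(k)}$. This proves the first inequality. Since $k_n>k$ for all large $n$, the tails of both sequences lie in one ball of radius $2^{-k}$. As $k$ is arbitrary, they converge to a common limit. $\square$

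We turn to the necessity of the assumptions on the space. Call a method a *residual method* if its iterates, started at $\nu$, belong to $\nu+Y$, where $Y$ is the closed linear span of the ranges of all the $I-T_i$ and $F_i$. The algorithm of Theorem 3.4 is of this kind. So are the Mann and Ishikawa iterations, their inertial versions, and (3) with $x_0=\nu$.

**Theorem 3.7.** *Let $X$ be a Banach space. In each statement below, the operators are defined on $X$ and have a common fixed point, and strong convergence to such a point is required from every starting point.*

*(i) Some residual method converges for all finite families of continuous demi-contractive operators if and only if $X$ is reflexive.*

*(ii) Some residual method converges for all finite families of continuous hemi-contractive operators if and only if $X$ is reflexive and strictly convex.*

*Both statements remain true with weak convergence in place of strong convergence.*

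**Proof.** Sufficiency is Theorem 3.4 with $F_i=0$.

For necessity, it is enough to find $f\in X^*\setminus\{0\}$ and operators of the given class whose only common fixed point is $0$ and whose residuals lie in $\ker f$. Indeed, choose $p$ with $f(p)=1$ and replace $T_i$ by $p+T_i(\cdot-p)$. A residual method started at $0$ then stays in $\ker f$, so it cannot converge weakly to the solution $p$.

Suppose that $X$ is not reflexive. Let $f$ have norm one and not attain it. For $x\ne0$ we have $d(x,\ker f)=|f(x)|<\|x\|$. Hence the open sets

$$\{x:\|x+h\|<\|x\|\},\qquad h\in\ker f,$$

cover $X\setminus\{0\}$. A subordinate locally finite partition of unity and the convexity of the norm give a continuous map $h:X\setminus\{0\}\to\ker f$ with $\|x+h(x)\|<\|x\|$. Put

$$s(x)=\frac{\|x\|-\|x+h(x)\|}{4\|x\|}\in(0,\tfrac14],\qquad Tx=x+s(x)h(x),\qquad T0=0.$$

Then

$$\|Tx\|\le(1-4s(x)^2)\|x\|,\qquad \|x-Tx\|\le2s(x)\|x\|.$$

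So $T$ is continuous and $\mathrm{Fix}(T)=\{0\}$. By (5), $T$ is demi-contractive with $\kappa=1$. Its residuals lie in $\ker f$.

Suppose that $X$ is not strictly convex. Then there are distinct unit vectors $v_1,v_2$ and a functional $f$ of norm one with $f(v_1)=f(v_2)=1$. The operators $T_ix=f(x)v_i$ are nonexpansive, their only common fixed point is $0$, and their residuals lie in $\ker f$. $\square$

In some spaces the obstruction applies to every method. By a *deterministic method* we mean a rule that produces query points $q_0,q_1,\dots$ and approximations $x_0,x_1,\dots$, where $q_n$ and $x_n$ are arbitrary functions of the values of the operators at $q_0,\dots,q_{n-1}$. Approximations may be repeated, so any finite number of evaluations per iteration is allowed.

**Theorem 3.8.** *(i) For every $\varepsilon>0$, there is a norm on $\ell^2$, within a factor $1+\varepsilon$ of the usual one, with the following property. No deterministic method converges weakly to the solution for all pairs of nonexpansive operators having exactly one common fixed point.*

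*(ii) In $c_0$, no deterministic method converges weakly to the solution for all nonexpansive operators having exactly one fixed point.*

**Proof.** We first prove the following claim.

*If $E$ is an infinite-dimensional Banach space, no deterministic method converges weakly to the zero of every 1-Lipschitz function $g:E\to[0,\infty)$ having exactly one zero.*

Call $B[a,r]$ a *plateau* of a positive 1-Lipschitz function $g$ if $g=r/3$ on it. Let $Q\subset E$ be finite. Riesz's lemma, applied to the finite-dimensional span of $Q-a$, gives $a'$ with $\|a'-a\|=r/2$ and $d(a',Q)\ge r/2$. Put

$$g'(x)=\min\Big\{g(x),\ \max\Big\{\frac r{12},\ \|x-a'\|-\frac r6\Big\}\Big\}.$$

This function is positive and 1-Lipschitz, and $B[a',r/4]\subset B[a,r]$ is a plateau of it.

Since $g=r/3$ on $B[a',r/2]$, we have $g(x)\le\|x-a'\|-r/6$ whenever $\|x-a'\|\ge r/2$. Thus $g'=g$ at these points, in particular on $Q$ and outside $B[a,r]$. We call this operation *lowering the plateau away from $Q$*.

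If the successive plateaus are lowered infinitely often, the functions decrease to a 1-Lipschitz limit. This limit vanishes at the common point of the nested plateaus. It has no other zero, because the value at any other point changes only finitely often.

Suppose that a method as in the claim exists. Fix $f\in E^*$ of norm one. Let $B_0=B[0,1]$, and let $B_1,B_2,\dots$ be disjoint closed unit balls with centers in $\{f=4\}$. Start with $g\equiv1/3$, so that every $B_k$ is a plateau. We answer each query with the current function and perform each lowering away from all earlier queries. Every answer therefore remains valid.

At stage $k=1,2,\dots$, first lower the current plateau in $B_0$ once. Then alternate between answering one query and lowering the current plateau in $B_k$. If this alternation continued forever, all the answers would be those of a 1-Lipschitz function whose only zero lies in $B_k$, where $f\ge3$. So, after finitely many rounds, the method produces a new approximation with $f(x_n)>2$. At that moment we pass to stage $k+1$.

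Over all the stages, the plateau in $B_0$ is lowered infinitely often, and each of the others finitely often. The limit function agrees with every answer, and its only zero lies in $B_0$, where $f\le1$. Since $f(x_n)>2$ infinitely often, the method fails on this function. This proves the claim.

For (i), identify $\ell^2$ with $\ell^2\times\mathbb R$ and put

$$|(x,t)|=\max\Big\{\|x\|,\ \frac{\sqrt{\|x\|^2+t^2}}{1+\varepsilon}\Big\},$$

$$T_1(x,t)=(x,0),\qquad T_2(x,t)=(x,\varepsilon g(x)).$$

If $g$ is 1-Lipschitz, then $|T_i(x,t)-T_i(x',t')|=\|x-x'\|$. So both operators are nonexpansive. Their common fixed points are the points $(x,0)$ with $g(x)=0$.

For (ii), identify $c_0$ with $c_0\oplus_\infty c_0$ and put

$$T(x,y)=\big(x,(g(x),y_1,y_2,\dots)\big).$$

This operator is nonexpansive. At a fixed point, all coordinates of $y$ equal $g(x)$. Hence its fixed points are again the points $(x,0)$ with $g(x)=0$.

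In both cases, an evaluation of the operators uses one value of $g$. A method as in the statement would therefore contradict the claim. $\square$

**Remark 3.9.** Theorems 3.4(i) and 3.5(i) are counterparts of [10, Theorems 3.1 and 3.3] in all reflexive spaces. Demiclosedness is replaced by continuity in the first and weakened to closedness in the second.

As in [10], we assume that the set (2) is nonempty, so we do not treat systems (1) without a common zero. Unlike [10], we do not identify the limit as the solution nearest to $\nu$. Algorithm (7) establishes solvability, and we make no claim about its efficiency.

Algorithm (14) is inexpensive. After a step with $k_n<\infty$ it stores at most $k_n$ distinct anchors, and $\|x_n-y_n\|\le2^{2-k_n}$ when $k_n\ge2$. Its memory is thus logarithmic in the reciprocal of the current residual.

## 4. Applications

We apply these results to parallel iterations and to the case of one operator.

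### 4.1. A parallel algorithm for common solutions

In part (ii) of the next theorem we assume that, for some $c>0$,

$$\|x+y\|^2\le\|x\|^2+2\langle y,j\rangle+c\|y\|^2,\qquad x,y\in X,\ j\in J(x). \tag{18}$$

This holds with $c=1$ in Hilbert space and with $c=q-1$ in $L^q$, $2\le q<\infty$ [25].

**Theorem 4.1.** *Let $X$ be uniformly convex. Let $\gamma_n^{(i)}\ge0$ satisfy $\sum_{i=1}^m\gamma_n^{(i)}=1$ and $\limsup_n\gamma_n^{(i)}>0$ for each $i$.*

*(i) Let $U_1,\dots,U_m:C\to C$ be quasi-nonexpansive with a common fixed point, and let each $I-U_i$ be closed at $0$. Then (14), with $\nu\in C$ and $y_n=\sum_i\gamma_n^{(i)}U_ix_n$, converges strongly to a common fixed point.*

*(ii) Assume (18). Let $T_i:X\to X$ be demi-contractive and $F_i:X\to X$ be inverse strongly accretive, all with constant $\kappa$. Suppose that each $I-T_i$ is closed at $0$ and that the set $\mathcal F$ in (2) is nonempty. Let $s_n^{(i)},\beta_n^{(i)}$ lie in a fixed compact subset of $(0,2\kappa/c)$. Then (14), with*

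$$\begin{cases}w_n^{(i)}=x_n-s_n^{(i)}(x_n-T_ix_n),\\ y_n=\sum_{i=1}^m\gamma_n^{(i)}(I-\beta_n^{(i)}F_i)w_n^{(i)},\end{cases}$$

*converges strongly to a point of $\mathcal F$.*

**Proof.** (i) Fix a common fixed point $p$. Theorem 3.6 gives $x_n\to z$ and $y_n\to z$ for some $z\in C$.

Fix $i$, and choose $a\in(0,1)$ and a subsequence on which $\gamma_n^{(i)}\ge a$. On it, write $y_n=aU_ix_n+(1-a)v_n$, where $v_n$ is a convex combination of $U_1x_n,\dots,U_mx_n$. By Lemma 2.2,

$$a(1-a)g_R(\|U_ix_n-v_n\|)\le\|x_n-p\|^2-\|y_n-p\|^2\to0.$$

Hence $U_ix_n\to z$ along the subsequence, and closedness gives $U_iz=z$.

(ii) Fix $p\in\mathcal F$. For $A=I-T_i$ or $A=F_i$, and $t\geq0$, inequality (18) gives

$$\|x-tAx-p\|^2\le\|x-p\|^2-t(2\kappa-ct)\|Ax\|^2.$$

So there is $\theta>0$ such that

$$\|y_n-p\|^2\le\|x_n-p\|^2-\theta\sum_{i=1}^m\gamma_n^{(i)}\big(\|x_n-T_ix_n\|^2+\|F_iw_n^{(i)}\|^2\big).$$

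By Theorem 3.6, $x_n$ and $y_n$ have a common limit $z$, so the last sum tends to $0$. For each $i$, along a subsequence, $x_n-T_ix_n\to0$, $w_n^{(i)}\to z$ and $F_iw_n^{(i)}\to0$. Therefore $T_iz=z$ and $F_iz=0$. $\square$

The condition on the weights allows the operators to be used one at a time, in any order in which each occurs infinitely often. In Hilbert space, the limit in (ii) solves the system (1).

### 4.2. Fixed points of nonexpansive operators and zeros of accretive operators

For a single operator, the existence of fixed points in invariant sets already gives a strongly convergent algorithm.

**Theorem 4.2.** *(i) Let $X$ be any Banach space and let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. Algorithm (7), with $\mathcal S=\{(T,0)\}$, converges strongly to a fixed point from every $\nu\in C$ if and only if every nonempty bounded closed convex $T$-invariant subset of $C$ contains a fixed point. In particular, it converges whenever $X$ has the fixed point property.*

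*(ii) Let $X$ be reflexive with the fixed point property. Let $F:X\to X$ be continuous and accretive with $F^{-1}(0)\ne\emptyset$. Then (7), with the forward steps (11) for $A=F$, converges strongly to a zero of $F$.*

**Proof.** (i) By Lemma 3.1, each $K(x)$ is nonempty, bounded, closed, convex and $T$-invariant. Sufficiency follows from Theorem 3.2. Conversely, if $\nu$ lies in a closed convex invariant set, so do all the $x_n$ and their limit.

(ii) By (12), the pairs (11) are steps for $\mathcal F=F^{-1}(0)$. Let $Q=(I+F)^{-1}$, as in Lemma 2.4. We show that $Qz\in K(z)$ for every $z\in X$.

Put $y=Qz$, so that $z=y+Fy$. By reflexivity, the function $(v,s)\mapsto\|v-y\|+s$ attains its minimum $\mu\ge0$ on $G(z)$. Let $(v,s)$ be a minimizer. For $t\in D$, put $v'=v-tFv$ and $y'=y-tFy$. By (4),

$$\|v'-y'\|\le\|v'-y'+t(Fv'-Fy')\|\le\|v-y\|+e_t^F(v)+e_t^F(y).$$

By Lemma 3.1, $G(z)$ contains $(v',s+e_t^F(v))$ and $(z,0)$. It therefore contains

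$$\frac1{1+t}\big(v'+tz,\ s+e_t^F(v)\big).$$

Since $v'+tz-(1+t)y=v'-y'$, we obtain

$$(1+t)\mu\le\|v'-y'\|+s+e_t^F(v)\le\mu+2e_t^F(v)+e_t^F(y).$$

By continuity of $F$, the last two terms are $o(t)$ as $t\to0$. Hence $\mu=0$, that is, $y\in K(z)$.

By Lemma 3.1(ii), $Q$ maps each $K(x)$ into itself. The fixed point property gives a fixed point of $Q$ in $K(x)$, and this point is a zero of $F$. Theorem 3.2 completes the proof. $\square$

**Remark 4.3.** By Lemma 2.3, Theorem 4.2 applies in every reflexive space with normal structure. This includes the space of Theorem 3.8(i) when $1+\varepsilon<\sqrt2$. In that space, the fixed point problem for one nonexpansive operator admits a strongly convergent algorithm, while the problem for two operators admits no weakly convergent deterministic one.

The recent preprint [19] asserts that every reflexive space has the fixed point property. With that result, both algorithms of Theorem 4.2 converge in every reflexive space. Nothing else in this paper depends on [19].
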